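# Minimax Intrinsic Covariance Estimation for Widely Dispersed Functional Data on Symmetric Spaces of Nonpositive Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax risk for the intrinsic covariance of Riemannian functional data at two distinct times is determined jointly in the number $n$ of subjects, the number $m$ of visits and the radius $D$ of a ball containing the data. Visits are random, errors are conditionally centered, and the first two moments of the logarithms at fixed base points have second time derivatives bounded on the scale of the data. On every nonflat, simply connected symmetric space of nonpositive curvature, the risk divided by $D^2$ has order
$$(nm^2)^{-1/3}+\min\{\sqrt{1+D}\,r_1,\ \sqrt{r_1}\},\qquad r_1=n^{-1/2}+(nm)^{-2/5}.$$
The Euclidean rate is thus optimal for fixed $D$, but the best rate valid for all $D$ is $n^{-1/4}+(nm)^{-1/5}$. The term $n^{-1/4}$ persists for smooth stationary processes observed completely and without noise. The upper bound rests on a square-root stability inequality for the Riemannian logarithm. Nonpositive curvature alone does not suffice: a three-dimensional Hadamard manifold of bounded curvature is constructed on which no estimator is consistent uniformly in $D$.

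## 1. Introduction

Sparse functional data are usually analyzed by pooling subjects and smoothing, and the resulting rates are well understood for real-valued curves (Yao, Müller and Wang, 2005; Cai and Yuan, 2011; Zhang and Wang, 2016). Longitudinal diffusion tensors, whose values are symmetric positive-definite (SPD) matrices, have motivated extensions to Riemannian manifolds (Dai and Müller, 2018; Lin and Yao, 2019). Shao, Lin and Yao (2022) defined an intrinsic covariance function with values in a vector bundle, and estimated it from sparse observations at the Euclidean pointwise rate $n^{-1/2}+(nm^2)^{-1/3}$. Their rate is the same for the flat Log-Cholesky metric and for the curved affine-invariant metric.

That result assumes a fixed compact support. The support enters through their Lemma 4.1, which bounds the change in a transported logarithm when its base point moves. In a Euclidean space the size of the support is only a choice of units. Under nonpositive curvature, the Fréchet mean also obeys bounds that respect this scaling (Sturm, 2003). It is therefore natural to ask: *how far can the covariance rate be made independent of the support?*

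The difficulty is that the covariance is attached to the unknown mean. For data in a hyperbolic ball of radius $D$, the logarithm has a Lipschitz constant of order $1+D$ in its base point. A Lipschitz bound turns a relative error $r_1$ in the mean into a relative error $(1+D)r_1$ in the covariance. We find the exact size of this effect, at two distinct times and in the model of Section 2.2.

- First, on every nonflat symmetric Hadamard manifold, the contribution of the unknown mean has order $\min\{\sqrt{1+D}\,r_1,\sqrt{r_1}\}$. The upper and lower bounds match for all $n$, $m$ and $D$, without logarithmic factors (Theorem 4.1).
- Second, neither noise nor sparsity is needed for the effect. On the same manifolds, the rate for complete, smooth, stationary trajectories is $\min\{\sqrt{(1+D)/n},n^{-1/4}\}$ (Theorem 4.2).
- Third, the saturation at $\sqrt{r_1}$ follows from a geometric inequality on symmetric Hadamard manifolds. It controls the squared change of every logarithm by one linear functional of that change (Theorem 2.1).
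- Fourth, there is a Hadamard manifold of bounded curvature on which the relative risk stays above a constant once $D$ exceeds a multiple of $r_1^{-2}$ (Theorem 4.3).

The closest subsequent work is that of Chang and Hu (2026), who obtain minimax rates for manifold-valued curves with the geometry and support held fixed. They point out that an error in the mean acts on the covariance at first order, show that a rough mean can change the rate, and compare local risks across curvatures in a three-point experiment. Our main lower bound also uses three points, but the configuration degenerates with $n$ and $D$, and the exponent changes although the laws vary smoothly in time. For real-valued curves, Yan and Yao (2026) prove that the bivariate rate is minimax under integrated loss.

Outside functional data, Pennec (2019) describes the effect of curvature on the sample mean, and the factor $1+D$ is familiar in geodesically convex optimization (Zhang and Sra, 2016). Our inequality borrows an idea from the solution of the Paulsen problem by Hamilton and Moitra (2021), as explained in Section 2.3.

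These results do not contradict those of Shao, Lin and Yao (2022), which concern a fixed process. Our sparse model allows errors whose law depends on the subject, and it measures smoothness at fixed base points. Under their assumptions of independent errors and covariant smoothness, the lower bound we prove is that of Theorem 4.2. We do not determine the exact sparse rate in that model, and we give no lower bound on the diagonal.

Section 2 presents the model and the geometric inequality, Section 3 the estimator, and Section 4 the minimax results. All proofs are in the Supplementary Material that follows the references.

## 2. Intrinsic covariance and change of base point

### 2.1. Preliminaries

Let $\mathcal M$ be a Hadamard manifold, that is, a complete, simply connected Riemannian manifold of nonpositive sectional curvature, of finite positive dimension. Write $d$ for its distance and $\mathcal P_p^q$ for parallel transport along the geodesic from $p$ to $q$. Fix $o\in\mathcal M$, and let $\mathcal K_D$ be the closed ball of radius $D$ about $o$. It is geodesically convex.

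The function $y\mapsto d^2(y,x)/2$ has gradient $-\mathrm{Log}_yx$, and its Hessian satisfies $H_{y,x}\succeq I$. If the curvature is at least $-\kappa^2$, Hessian comparison gives
$$I\preceq H_{y,x}\preceq\{1+\kappa d(y,x)\}I.\tag{1}$$
A probability measure $\nu$ on $\mathcal K_D$ has a unique Fréchet mean. It lies in $\mathcal K_D$ and is the only zero of $y\mapsto\int\mathrm{Log}_yx\,\nu(dx)$.

As in Shao, Lin and Yao (2022), $\mathbb L(p,q)$ denotes the space of linear maps from $T_p\mathcal M$ to $T_q\mathcal M$, with the Hilbert–Schmidt norm $\|\cdot\|$. Transport between these spaces is the isometry
$$\mathscr P_{(p,q)}^{(p',q')}(a\otimes b)=\mathcal P_p^{p'}a\otimes\mathcal P_q^{q'}b.$$

The manifold is *symmetric* if the geodesic reflection at each point is an isometry. Examples are Euclidean spaces, hyperbolic spaces and the space $\mathrm{SPD}(k)$ with the affine-invariant metric. The last is nonflat for $k\ge2$. Symmetric spaces have bounded curvature, and we use two further classical facts (Helgason, 1978; Eberlein, 1996, Chapter 2).

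- **(S1)** A symmetric Hadamard manifold is a finite Riemannian product whose factors, each after a constant rescaling, are complete totally geodesic submanifolds of spaces $\mathrm{SPD}(k)$.
- **(S2)** If it is not flat, every point lies on a complete totally geodesic plane of constant negative curvature.

### 2.2. Riemannian functional data

Subject $i$ carries a random Markov kernel $Q_i(u,dx)$, the law of a measurement at time $u\in[0,1]$. The kernels $Q_1,\dots,Q_n$ are i.i.d.

**Assumption 2.1 (Random design).** The times $T_{ij}$, $1\le i\le n$, $1\le j\le m$, are i.i.d. and independent of the kernels. Their density $f$ satisfies $0<f_0\le f\le f_1<\infty$. Given all kernels and times, the observations $Y_{ij}$ are independent with laws $Q_i(T_{ij},\cdot)$.

Let $\mu(u)$ be the Fréchet mean of $\mathbf EQ_1(u,\cdot)$, and define
$$V_{i,p}(u)=\int\mathrm{Log}_px\,Q_i(u,dx),\qquad X_i(u)=\mathrm{Exp}_{\mu(u)}V_{i,\mu(u)}(u).$$
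Then $X_i$ has Fréchet mean function $\mu$, and
$$Y_{ij}=\mathrm{Exp}_{\mu(T_{ij})}\{\mathrm{Log}_{\mu(T_{ij})}X_i(T_{ij})+\varepsilon_{ij}\}$$
with conditionally independent, conditionally centered errors. This includes errors independent of $X_i$; compare model (2.2) of Chang and Hu (2026). Put
$$G_p(u)=\mathbf EV_{1,p}(u),\qquad W_{p,q}(u,v)=\mathbf E\{V_{1,p}(u)\otimes V_{1,q}(v)\}.$$
We have $G_{\mu(u)}(u)=0$, and the intrinsic covariance function is
$$\mathcal C(s,t)=\mathbf E\{\mathrm{Log}_{\mu(s)}X_1(s)\otimes\mathrm{Log}_{\mu(t)}X_1(t)\}=W_{\mu(s),\mu(t)}(s,t).$$

Fix $L>0$. The class $\mathcal F_D$ consists of the models satisfying the following condition.

**Assumption 2.2.**

(a) The trajectories and the supports of the kernels lie in $\mathcal K_D$.

(b) For all $p,q\in\mathcal K_D$, the functions $G_p$ and $W_{p,q}$ are twice continuously differentiable in time. Their second derivatives have norms at most $LD$ and $LD^2$, respectively.

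In a Euclidean space, (b) amounts to bounds of order $D$ and $D^2$ on the second derivatives of $\mu$ and $\mathcal C$. In general it holds, for a suitable $L$, if the one-visit and two-visit laws have second time derivatives bounded in total variation. Smoothness of conditional laws is a customary assumption in local Fréchet regression (Petersen and Müller, 2019).

An estimator consists of base points $\hat p,\hat q$ and an element $\hat{\mathcal C}\in\mathbb L(\hat p,\hat q)$. We use the transported loss of Shao, Lin and Yao (2022), relative to the scale of the data:
$$\mathcal R(n,m,D)=\inf_{(\hat p,\hat q,\hat{\mathcal C})}\ \sup_{\mathcal F_D}\ \frac1{D^2}\,\mathbf E\Big\|\mathscr P_{(\hat p,\hat q)}^{(\mu(s),\mu(t))}\hat{\mathcal C}-\mathcal C(s,t)\Big\|.\tag{2}$$
Rescaling all distances and $D$ by the same factor leaves (2) unchanged. Increasing $D$ is therefore the same as strengthening the curvature at a fixed radius.

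The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\mathcal M,L,f_0,f_1,s,t$. They never depend on $n$, $m$ or $D$.

### 2.3. Stability of the logarithmic map

For $p,q,x\in\mathcal M$, let
$$\Delta_{p,q}(x)=\mathrm{Log}_px-\mathcal P_q^p\,\mathrm{Log}_qx.$$

**Theorem 2.1.** *Let $\mathcal M$ be a symmetric Hadamard manifold. There is a constant $c_{\mathcal M}$ with the following property. For any $p,q\in\mathcal M$ there is $w\in T_p\mathcal M$ with $|w|\le1$ such that, for all $x\in\mathcal M$,*
$$|\Delta_{p,q}(x)|^2\le c_{\mathcal M}\{1+d(p,x)+d(q,x)\}\,\langle\Delta_{p,q}(x),w\rangle.$$

Since $w$ does not depend on $x$, the inequality can be averaged over the data.

**Corollary 2.1.** *Let $\mathcal M$ be a symmetric Hadamard manifold, and let $\nu$ be a probability measure on $\mathcal K_D$ with Fréchet mean $p$. For $q\in\mathcal K_D$, put $g=|\int\mathrm{Log}_qx\,\nu(dx)|$. Then*
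$$d(p,q)\le g,\qquad\int|\Delta_{p,q}|^2\,d\nu\lesssim(1+D)\min\{g^2,g\}.$$
*If $\mathcal M$ is flat, the integral equals $g^2$.*

Hamilton and Moitra (2021) bound the squared displacement of a unit vector under a diagonal scaling by a linear functional, obtained by sorting the scaling factors. We use a version of this idea for subspaces. To reach the Riemannian logarithm, we write a difference of matrix logarithms as an integral of blocks of orthogonal projections in twice the dimension.

## 3. Estimation

Corollary 2.1 suggests choosing base points at which $G$ is small, and then holding them fixed while smoothing. Set
$$h_1=(nm)^{-1/5},\quad h_2=(nm^2)^{-1/6},\quad N_1=nm,\quad N_2=nm(m-1).$$
For $l\in\{1,2\}$, let $J$ range over ordered $l$-tuples of distinct visit indices, and let $T_{iJ}$ be the corresponding vector of times. At a target $\mathbf u\in[0,1]^l$, define
$$z_{iJ}=\begin{pmatrix}1\\(T_{iJ}-\mathbf u)/h_l\end{pmatrix},\qquad k_{iJ}=\frac{1\{\|T_{iJ}-\mathbf u\|_\infty\le h_l\}}{N_lh_l^l},\qquad S(\mathbf u)=\sum_{i,J}k_{iJ}z_{iJ}z_{iJ}^\top.$$
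The local linear weights are $w_{iJ}(\mathbf u)=k_{iJ}\,e_1^\top S(\mathbf u)^{-1}z_{iJ}$.

In each coordinate, the rescaled window contains an interval of length $1/2$ on which the design density is at least $f_0$. Hence $\mathbf ES(\mathbf u)\succeq2\lambda_0I$ for some $\lambda_0>0$ depending only on $f_0$. Let $\mathcal E$ be the event that all eigenvalues of $S(s)$, $S(t)$ and $S(s,t)$ are at least $\lambda_0$. On $\mathcal E$, put
$$\hat G_p(u)=\sum_{i,j}w_{ij}(u)\,\mathrm{Log}_pY_{ij},\qquad u\in\{s,t\},$$
$$\hat W_{p,q}=\sum_i\sum_{j\ne k}w_{ijk}(s,t)\,\mathrm{Log}_pY_{ij}\otimes\mathrm{Log}_qY_{ik}.$$
The estimator is a measurable choice of
$$\hat p\in\arg\min_{p\in\mathcal K_D}|\hat G_p(s)|,\qquad\hat q\in\arg\min_{q\in\mathcal K_D}|\hat G_q(t)|,\qquad\hat{\mathcal C}=\hat W_{\hat p,\hat q}.\tag{3}$$
Outside $\mathcal E$, return $(o,o,0)$.

Any critical point in $\mathcal K_D$ of the local linear Fréchet criterion with these weights solves the minimization in (3). The estimator uses no frame or embedding, and its bandwidths do not depend on $D$.

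## 4. Minimax properties

Denote the Euclidean rates for the mean and the covariance by
$$r_1=n^{-1/2}+(nm)^{-2/5},\qquad r_2=n^{-1/2}+(nm^2)^{-1/3}.$$
Since $(nm)^{-2/5}=(n^{-1/2})^{2/5}\{(nm^2)^{-1/3}\}^{3/5}$, we have $r_1\le2r_2$. Assumption 2.1 is in force except in Theorem 4.2.

### 4.1. Mean function

The mean can be estimated at the Euclidean rate at every scale.

**Proposition 4.1.** *On a symmetric Hadamard manifold, the estimator (3) satisfies $\sup_{\mathcal F_D}\mathbf E\,d(\hat p,\mu(s))\lesssim Dr_1$.*

### 4.2. Covariance function

**Theorem 4.1.** *Let $\mathcal M$ be a symmetric Hadamard manifold, and let $s\ne t$ be points of $[0,1]$. The following hold for all $n\ge1$, $m\ge2$ and $D>0$.*

(a) *If $\mathcal M$ is flat, then $\mathcal R(n,m,D)\asymp r_2$.*

(b) *If $\mathcal M$ is not flat, then*
$$\mathcal R(n,m,D)\asymp r_2+\min\{\sqrt{1+D}\,r_1,\ \sqrt{r_1}\}.$$

*The estimator (3) attains both rates, and its upper bounds also hold when $s=t$.*

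For fixed $D$, the rate in Corollary 4.1 of Shao, Lin and Yao (2022) is therefore minimax over $\mathcal F_D$. The next result says exactly how far it extends.

**Corollary 4.1.** *Under the conditions of Theorem 4.1(b),*
$$\sup_{D>0}\mathcal R(n,m,D)\asymp n^{-1/4}+(nm)^{-1/5}.$$
*Along any sequence with $n\to\infty$, we have $\mathcal R(n,m,D)=O(r_2)$ if and only if $D=O(1+n^{2/15}m^{-8/15})$.*

For $D\ge1$ the regimes are as follows.

| Visits | Radius | Order of $\mathcal R$ |
|---|---|---|
| $m\le n^{1/4}$ | $D\le n^{2/15}m^{-8/15}$ | $(nm^2)^{-1/3}$ |
| $m\le n^{1/4}$ | $n^{2/15}m^{-8/15}\le D\le(nm)^{2/5}$ | $D^{1/2}(nm)^{-2/5}$ |
| $m\le n^{1/4}$ | $D\ge(nm)^{2/5}$ | $(nm)^{-1/5}$ |
| $m\ge n^{1/4}$ | $D\le n^{1/2}$ | $(D/n)^{1/2}$ |
| $m\ge n^{1/4}$ | $D\ge n^{1/2}$ | $n^{-1/4}$ |

The last two rows remain valid in a much more favorable experiment. Let $\mathcal S_D$ be the class of strictly stationary processes with infinitely differentiable paths in $\mathcal K_D$ whose covariance has second derivatives bounded by $LD^2$. Their means are constant, so ordinary and covariant derivatives agree.

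**Theorem 4.2.** *Let $\mathcal M$ be a nonflat symmetric Hadamard manifold, let $s\ne t$, and let $L$ exceed a constant depending only on $\mathcal M,s,t$. Suppose that $n$ independent trajectories are observed completely and without error. The minimax risk over $\mathcal S_D$ for the loss in (2) has order*
$$\min\{\sqrt{(1+D)/n},\ n^{-1/4}\}.$$
*The sample covariance at the sample Fréchet means attains this order over all processes in $\mathcal K_D$.*

With zero errors, the processes in $\mathcal S_D$ satisfy Assumptions 2.1, 2.2, 4.4(a)–(c), 4.5 and 4.6 of Shao, Lin and Yao (2022), and their Fréchet functions do not depend on time. Discrete observations can be generated from complete ones. The lower bound therefore holds in their model for every $m$ and for each of their designs.

### 4.3. Manifolds without symmetry

**Theorem 4.3.** *There is a three-dimensional Hadamard manifold of bounded sectional curvature, with a point $o$, for which the following holds. For $s\ne t$ there are $c,c'>0$ such that*
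$$\mathcal R(n,m,D)\ge c\qquad\text{whenever }n\ge1,\ m\ge2,\ D\ge c'r_1^{-2}.$$

Thus $\sup_D\mathcal R$ has order $r_2$ on flat spaces, order $\sqrt{r_1}$ on the other symmetric Hadamard manifolds, and order one on this example.

# Supplementary Material

## S.1. Proofs of Main Results

**Proof of Theorem 2.1.** *Step 1: reduction to matrices.* The assertion survives a constant rescaling of the metric. It passes to complete totally geodesic submanifolds by projecting $w$. It passes to finite products by adding the inequalities, whose right sides are nonnegative, and normalizing $w$. By (S1), it suffices to treat $\mathrm{SPD}(k)$.

By homogeneity, take $p=I$ and $q=e^U$ with $U$ symmetric. We have
$$\mathrm{Log}_qA=q^{1/2}\log(q^{-1/2}Aq^{-1/2})q^{1/2},\qquad\mathcal P_q^IZ=q^{-1/2}Zq^{-1/2}.$$
Hence $\Delta_{I,q}(A)=\log A-\log B$, where $B=e^{-U/2}Ae^{-U/2}$. Put
$$\varrho=\max\{\|\log A\|_{\rm op},\|\log B\|_{\rm op}\}\le d(I,A)+d(q,A).$$

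*Step 2: doubling the dimension.* For $z\in\mathbb R$, let $\Pi_z$ and $\Pi_z'$ be the orthogonal projections of $\mathbb R^{2k}$ onto
$$\{(A^{1/2}v,e^{z/2}v):v\in\mathbb R^k\}\quad\text{and}\quad\{(e^{-U/2}A^{1/2}v,e^{z/2}v):v\in\mathbb R^k\}.$$
Their upper left $k\times k$ blocks are $A(A+e^zI)^{-1}$ and $B(B+e^zI)^{-1}$. Let $\Gamma_z$ be the first block minus the second. The scalar identity $\int\{a/(a+e^z)-1/(1+e^z)\}\,dz=\log a$ gives
$$\log A-\log B=\int_{\mathbb R}\Gamma_z\,dz.\tag{S.1}$$

Apply Lemma S.2.1 with $\tilde U=U\oplus0$, which has at most $k+1$ distinct eigenvalues. The matrix $E$ in that lemma is a function of $\tilde U$. Thus $E=cI+(\Omega\oplus0)$ for a scalar $c$ and a symmetric matrix $\Omega$ that depends only on $U$ and satisfies $\|\Omega\|_{\rm op}\le k$. Since the two projections have equal trace,
$$\|\Pi_z-\Pi_z'\|^2\le2k\operatorname{tr}(\Omega\Gamma_z).\tag{S.2}$$

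*Step 3: integration.* Let $\iota$ be the inclusion of the first $k$ coordinates. From $\Pi-\Pi'=\Pi(\Pi-\Pi')+(\Pi-\Pi')\Pi'$ we obtain
$$\|\Gamma_z\|\le(\|\Pi_z\iota\|_{\rm op}+\|\Pi_z'\iota\|_{\rm op})\|\Pi_z-\Pi_z'\|\le2e^{(\varrho-z)/2}\|\Pi_z-\Pi_z'\|.$$
The complementary projections give the same bound with $-z$ in place of $z$. Also $\|\Gamma_z\|\le\|\Pi_z-\Pi_z'\|$. Therefore
$$\|\Gamma_z\|^2\le4\min\{1,e^{\varrho-|z|}\}\,\|\Pi_z-\Pi_z'\|^2.$$
The prefactor has integral $8(1+\varrho)$. By Cauchy–Schwarz, (S.1) and (S.2),
$$\|\log A-\log B\|^2\le8(1+\varrho)\int\|\Pi_z-\Pi_z'\|^2dz\le16k(1+\varrho)\operatorname{tr}\{\Omega(\log A-\log B)\}.$$
Take $w=k^{-3/2}\Omega$. ∎

**Proof of Corollary 2.1.** Write $\Delta=\Delta_{p,q}$. Integration along the geodesic from $p$ to $q$ gives $\Delta(x)=\bar H_x\mathrm{Log}_pq$, where $\bar H_x$ is an average of transported Hessians. By (1), $I\preceq\bar H_x\preceq(1+2\kappa D)I$ for $x\in\mathcal K_D$. This yields the usual monotonicity and co-coercivity inequalities
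$$d^2(p,q)\le\langle\Delta(x),\mathrm{Log}_pq\rangle,\qquad|\Delta(x)|^2\le(1+2\kappa D)\langle\Delta(x),\mathrm{Log}_pq\rangle.$$
Because $p$ is the mean, $|\int\Delta\,d\nu|=g$. Integrating gives first $d(p,q)\le g$ and then $\int|\Delta|^2d\nu\le(1+2\kappa D)g^2$. Integrating Theorem 2.1 gives $\int|\Delta|^2d\nu\le c_{\mathcal M}(1+4D)g$. In the flat case, $\Delta$ is constant. ∎

**Proof of Proposition 4.1 and the upper bounds in Theorems 4.1 and 4.2.** Put $g_s=|G_{\hat p}(s)|$ and $g_t=|G_{\hat q}(t)|$. On $\mathcal E$, comparison with $\mu(s)$ in (3) gives
$$g_s\le2\sup_{p\in\mathcal K_D}|\hat G_p(s)-G_p(s)|,$$
and likewise at $t$. By Lemma S.2.2, $\mathbf E\{(g_s+g_t)1_{\mathcal E}\}\lesssim Dr_1$ and $\Pr(\mathcal E^c)\lesssim r_2^2\lesssim r_1$. Proposition 4.1 now follows from Corollary 2.1.

Let $(Y,Y')$ have law $\mathbf E\{Q_1(s,\cdot)\otimes Q_1(t,\cdot)\}$, with marginals $\nu_s$ and $\nu_t$. Then $W_{p,q}(s,t)=\mathbf E(\mathrm{Log}_pY\otimes\mathrm{Log}_qY')$ for all $p,q$. All logarithms involved have length at most $2D$. Consequently, on $\mathcal E$,
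$$\|\mathscr P\hat{\mathcal C}-\mathcal C(s,t)\|\le\sup_{p,q\in\mathcal K_D}\|\hat W_{p,q}-W_{p,q}(s,t)\|+2D\int|\Delta_{\mu(s),\hat p}|\,d\nu_s+2D\int|\Delta_{\mu(t),\hat q}|\,d\nu_t.$$
Outside $\mathcal E$ the left side is at most $4D^2$. Lemma S.2.2, Corollary 2.1 and Jensen's inequality bound the relative risk by a constant times
$$r_2+D^{-1}\sqrt{1+D}\,\min\{Dr_1,\sqrt{Dr_1}\}.$$
For $D\ge1$ this has the stated order, and for $D<1$ it is $O(r_2)$. In the flat case the two integrals equal $g_s$ and $g_t$, and the bound is $O(r_2)$ for all $D$.

For complete trajectories, let $\hat G$ and $\hat W$ be sample averages. The sample Fréchet means are zeros of $\hat G$, so the same argument applies with $n^{-1/2}$ in place of $r_1$ and $r_2$. ∎

**Proof of the lower bounds in Theorem 4.1.** *Step 1: testing.* Transport is an isometry, so the loss before division by $D^2$ is at least $\big|\|\hat{\mathcal C}\|-\|\mathcal C(s,t)\|\big|$, whatever base points are reported. If the data laws under two models have $\chi^2$-divergence at most one, their total variation distance is at most $1/2$. Le Cam's two-point argument then bounds the larger of the two relative risks below by
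$$\frac1{4D^2}\,\big|\|\mathcal C_1(s,t)\|-\|\mathcal C_0(s,t)\|\big|.\tag{S.3}$$
Fix a smooth function $\beta:\mathbb R\to[0,1]$ that vanishes outside $(-1,1)$ and has $\beta(0)=1$.

*Step 2: the Euclidean terms.* This step is standard. Let $x_\pm$ lie on a geodesic through $o$, at distance $D/3$ on either side. Take
$$Q(u,\{x_\pm\})=\{1\pm\zeta\psi(u)\}/2,$$
where $\zeta\in\{-1,0,1\}$ is symmetric and $0\le\psi\le1$. Then $\mu\equiv o$, each $G_p$ is constant, and
$$\|\mathcal C(s,t)\|=(D/3)^2\,\psi(s)\psi(t)\,\mathbf E\zeta^2.$$

First take $\psi\equiv1$, and compare $\Pr(\zeta\ne0)=1/2$ with $\Pr(\zeta\neq0)=1/2+1/(4\sqrt n)$. The divergence per subject is at most $1/(4n)$, so $\mathcal R\gtrsim n^{-1/2}$.

Next let $\zeta$ be a fair sign, and compare $\psi\equiv0$ with
$$\psi(u)=\delta h_2\{\beta((u-s)/h_2)+\beta((u-t)/h_2)\}.$$
Time enters $W_{p,q}(u,v)$ only through $\psi(u)\psi(v)$, whose second derivatives are $O(\delta^2)$. Both models thus lie in $\mathcal F_D$ for a small constant $\delta$. Put $a=\int\psi^2f\lesssim\delta^2h_2^3$. For one subject,
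$$1+\chi^2=\{(1+a)^m+(1-a)^m\}/2\le\exp(m^2a^2/2).$$
Since $nm^2h_2^6=1$, the bound (S.3) applies for small $\delta$ and gives $\mathcal R\gtrsim h_2^2$. Hence $\mathcal R\gtrsim r_2$.

*Step 3: the curvature term.* By (S2) and rescaling, we may work in a totally geodesic plane of curvature $-1$ through $o$. Put $R=D/3$. We may assume that $R$ exceeds a large constant, since otherwise Step 2 suffices. With $\eta=cr_1$ for a small constant $c$, set
$$\theta=\max\{R^{-1/2},\eta^{1/2}\},\qquad\tau=\eta/\theta^2\le1.\tag{S.4}$$
Then $\theta$ is small, and $\tau\theta=\min\{\sqrt R\,\eta,\sqrt\eta\}$.

In the notation of Lemma S.2.4, let $x_\pm$ have polar coordinates $(R,\pm\theta)$, and write $\mathrm{Log}_{\gamma(\tau)}x_\pm=(a_\tau,\pm b_\tau)$. Let $x_0=\gamma(-a_0)$, and define
$$\nu=\tfrac14(\delta_{x_+}+\delta_{x_-})+\tfrac12\delta_{x_0},\qquad\lambda=\tfrac14(\delta_{x_+}-\delta_{x_-}),\qquad\lambda'=\tfrac14(\delta_{x_+}+\delta_{x_-})-\tfrac12\delta_{x_0}.$$
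The mean of $\nu$ is $o$. The mean of $\nu+z\lambda'$ is $\gamma(\tau)$ when $(1+z)a_\tau=(1-z)(a_0+\tau)$. By Lemma S.2.4, the solution satisfies
$$z=\frac{a_0+\tau-a_\tau}{a_0+\tau+a_\tau}=O(\tau\theta^2)=O(\eta).\tag{S.5}$$
Lemma S.2.3 therefore applies for small $c$. Here
$$\Big|\int\mathrm{Log}_o\,d\lambda'\Big|=R\cos\theta,\qquad\Big|\int\mathrm{Log}_{\gamma(\tau)}\,d\lambda\Big|=b_\tau/2,$$
and Lemma S.2.4 gives $b_\tau-b_0\ge\tau R\{\sin\theta-O(\theta^3)\}\gtrsim R\tau\theta$. Thus $\mathcal R\gtrsim\tau\theta\gtrsim\min\{\sqrt{1+D}\,r_1,\sqrt{r_1}\}$. ∎

**Proof of Corollary 4.1.** We have $r_2/\sqrt{r_1}\le2n^{-1/12}$, which gives the first assertion. It also shows that, as $n\to\infty$, $\mathcal R=O(r_2)$ is equivalent to $1+D=O((r_2/r_1)^2)$. Considering $m\le n^{1/4}$ and $m\ge n^{1/4}$ separately gives $(r_2/r_1)^2\asymp1+n^{2/15}m^{-8/15}$. ∎

**Proof of the lower bound in Theorem 4.2.** For bounded $D$, use the constant paths $\gamma(\zeta D/3)$, with $\gamma$ a unit-speed geodesic through $o$ and the first pair of laws for $\zeta$ from Step 2 above.

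For large $D$, work in the hyperbolic plane as before. Put $R=D/4$ and $\eta=cn^{-1/2}$, and define $\theta,\tau$ by (S.4). Let $\Phi$ be uniform on $[0,2\pi)$, and set $\phi_u=\Phi+\omega u$ with $\omega=\pi/\{2(t-s)\}$. There are two types of trajectory.

- For type $+$, the point $X(u)$ has polar coordinates $\big(R(1+\frac12\sin\phi_u),\ \theta\cos\phi_u\big)$. Let $\bar a_\tau$ be the expected first coordinate of $\mathrm{Log}_{\gamma(\tau)}X(u)$ for this type. Then $\bar a_0=R+O(R\theta^2)$.
- For type $-$, put $X(u)=\gamma(-\bar a_0+2R\cos2\phi_u)$.

Choose type $+$ with probability $(1+z)/2$, independently of $\Phi$. Model 0 has $z=0$. Model 1 has the value (S.5), with $\bar a$ in place of $a$. The divergence per subject is at most $z^2=O(c^2/n)$, so (S.3) applies for small $c$.

Both processes are stationary and have smooth paths in $\mathcal K_D$. The substitution $\phi\mapsto\pi-\phi$ shows that their marginal laws are symmetric about $\gamma$. Their means are therefore $o$ and $\gamma(\tau)$.

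For each type and model, the logarithm at the mean has the form $V(\phi_u)$, where $V$ is periodic. By Lemma S.2.4, $|V'|\lesssim R$. Since $\mathcal C(u,v)$ depends only on $u-v$, each second derivative equals the mixed one up to sign, and is $O(\omega^2R^2)$. Both processes thus belong to $\mathcal S_D$ for large $L$.

It remains to compare the covariances in the parallel frame along $\gamma$. Note that $\phi_t=\phi_s+\pi/2$. In model 0, the product of the first coordinates at $s$ and $t$ has expectation $R^2+O(R^2\theta^2)$ for type $+$. For type $-$ it has expectation $\bar a_0^2-2R^2=-R^2+O(R^2\theta^2)$. The leading terms cancel. The product of the second coordinates is $O(R^2\theta^2)$, and the mixed products are computed from
$$\mathbf E\{(1+\tfrac12\sin\Phi)(1+\tfrac12\cos\Phi)\cos\Phi\}=\mathbf E\{(1+\tfrac12\sin\Phi)(1+\tfrac12\cos\Phi)\sin\Phi\}=\tfrac14.$$
This gives
$$\mathcal C_0(s,t)=\frac{R^2\theta}8(e_2\otimes e_1-e_1\otimes e_2)+O(R^2\theta^2).$$

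Now pass to model 1. The type probabilities change by $O(\tau\theta^2)$, and the first coordinates change by $O(\tau R\theta^2)$. The second coordinates are multiplied by $e^\tau$, up to an error $O(\tau R\theta^3)$. As both diagonal entries of $\mathcal C_0(s,t)$ are $O(R^2\theta^2)$, it follows that
$$\|\mathcal C_1(s,t)-e^\tau\mathcal C_0(s,t)\|\lesssim\tau R^2\theta^2.$$
For small $\theta$, we obtain $\|\mathcal C_1(s,t)\|-\|\mathcal C_0(s,t)\|\gtrsim R^2\tau\theta$. The result follows from (S.3) and (S.4). ∎

**Proof of Theorem 4.3.** Use the manifold and points of Lemma S.2.5 with $R=D/6$. Since $r_1\le2$, a large $c'$ makes $R$ large. Let $y_\pm$ lie on the axis at distance $R$ on either side of $p_0$. Let $\nu$ be uniform on these two points and the four points $x_{\epsilon,\epsilon'}$. All six lie in $\mathcal K_{D/3}$, and the mean of $\nu$ is $p_0$. Put
$$\lambda=\frac16\sum_{\epsilon,\epsilon'}\epsilon\,\delta_{x_{\epsilon,\epsilon'}},\qquad\lambda'=\frac16(\delta_{y_+}-\delta_{y_-}).$$
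The vector $\int\mathrm{Log}_{p_1}d\nu$ is tangent to the axis and has length $O(\sqrt R)$. At either base point, $\int\mathrm{Log}\,d\lambda'$ is tangent to the axis and has length $R/3$. Hence $\nu+z\lambda'$ has mean $p_1$ for some $z=O(R^{-1/2})$. Lemma S.2.3 applies when $c'$ is large.

The lengths of $\int\mathrm{Log}\,d\lambda$ at $p_0$ and $p_1$ are $\frac23R\cos(\pi/4)$ and $\frac23R'\cos(\pi/4+\sigma_0)$. Their difference has order $R$, so $\mathcal R\gtrsim1$. ∎

## S.2. Technical Lemmas

**Lemma S.2.1 (scaling a subspace).** *Let $\tilde U$ be a symmetric matrix with $\ell+1$ distinct eigenvalues. Let $E_j$ be the spectral projection for the $j$ largest of them, and put $E=E_1+\dots+E_\ell$. If $\Pi$ and $\Pi'$ are the orthogonal projections onto a subspace $\mathcal V$ and onto $e^{-\tilde U/2}\mathcal V$, then*
$$\|\Pi-\Pi'\|^2\le2\ell\operatorname{tr}\{E(\Pi-\Pi')\}.$$

*Proof.* Write $\tilde U=cI+\sum_ja_jE_j$ with $a_j>0$. Put $\Pi_0=\Pi$, and let $\Pi_j$ project onto $e^{-a_jE_j/2}\operatorname{ran}\Pi_{j-1}$. Then $\Pi_\ell=\Pi'$.

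During step $j$, the projection $P(a)$ onto $e^{-aE_j/2}\operatorname{ran}\Pi_{j-1}$ satisfies
$$2P'=-(I-P)E_jP-PE_j(I-P).$$
The $E_i$ are nested, so for every $i$,
$$\frac d{da}\operatorname{tr}(E_iP)=-\|E_{\min(i,j)}P(I-E_{\max(i,j)})\|^2\le0.\tag{S.6}$$

Choose an orthonormal basis $(v_b)$ of $\operatorname{ran}\Pi_{j-1}$ that diagonalizes the form $\langle E_jv,v\rangle$. The spaces spanned by $E_jv_b$ and $(I-E_j)v_b$ are mutually orthogonal and invariant under step $j$. Within each, the angle between the basis vector and $\operatorname{ran}E_j$ moves from $\alpha_b$ to some $\alpha_b'\in[\alpha_b,\pi/2]$. Since
$$\sin^2(\alpha_b'-\alpha_b)\le\sin(\alpha_b'-\alpha_b)\sin(\alpha_b'+\alpha_b)=\cos^2\alpha_b-\cos^2\alpha_b',$$
we get
$$\|\Pi_{j-1}-\Pi_j\|^2=2\sum_b\sin^2(\alpha_b'-\alpha_b)\le2\operatorname{tr}\{E_j(\Pi_{j-1}-\Pi_j)\}\le2\operatorname{tr}\{E_j(\Pi-\Pi')\}.$$
The last inequality uses (S.6). Sum over $j$ and use $\|\Pi-\Pi'\|^2\le\ell\sum_j\|\Pi_{j-1}-\Pi_j\|^2$. ∎

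The next lemma has constants free of $D$, although the volume of $\mathcal K_D$ may grow exponentially.

**Lemma S.2.2 (uniform deviations).** *On a symmetric Hadamard manifold, uniformly over $\mathcal F_D$, we have $\Pr(\mathcal E^c)\lesssim r_2^2$ and, for $u\in\{s,t\}$,*
$$\mathbf E\Big\{1_{\mathcal E}\sup_{p\in\mathcal K_D}|\hat G_p(u)-G_p(u)|\Big\}\lesssim Dr_1,\qquad\mathbf E\Big\{1_{\mathcal E}\sup_{p,q\in\mathcal K_D}\|\hat W_{p,q}-W_{p,q}(s,t)\|\Big\}\lesssim D^2r_2.$$
*For sample averages of complete trajectories in $\mathcal K_D$, the corresponding bounds are $Dn^{-1/2}$ and $D^2n^{-1/2}$, without smoothness assumptions.*

*Proof. Step 1: entropy.* The real field with the exponential function is o-minimal (Wilkie, 1996), and every definable family of sets in an o-minimal structure has finite VC dimension (Laskowski, 1992). The matrix logarithm is definable in this structure. Indeed, $Z=\log A$ means that $Z=O\operatorname{diag}(z_i)O^\top$ and $A=O\operatorname{diag}(e^{z_i})O^\top$ for some orthogonal $O$ and real $z_i$. The functions
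$$x\mapsto\operatorname{tr}\{Z\log(p^{-1/2}xp^{-1/2})\},\qquad p\in\mathrm{SPD}(k),\quad Z=Z^\top,$$
therefore form a VC-subgraph class.

Let $\mathcal G_1$ consist of the functions $x\mapsto\langle\mathrm{Log}_px,v\rangle/(2D)$ on $\mathcal K_D$, with $p\in\mathcal K_D$ and $|v|\le1$. Let $\mathcal G_2$ consist of the products $\varphi(x)\varphi'(x')$ of two such functions. By (S1), each member of $\mathcal G_1$ is a sum of a fixed number of functions that are bounded by one and belong to VC-subgraph classes not depending on $D$. By Theorem 2.6.7 of van der Vaart and Wellner (1996), both $\mathcal G_1$ and $\mathcal G_2$ have $\epsilon$-covering numbers at most $(c/\epsilon)^c$, $0<\epsilon\le1$, in $L^2$ of any probability measure. Here $c$ depends only on $\mathcal M$.

*Step 2: the design.* Put $A_i=\sum_Jk_{iJ}$. Grouping pairs of tuples by their number of distinct indices gives
$$\mathbf E\sum_iA_i^2\lesssim\frac1{n(mh_l)^{2l}}\sum_{b=l}^{2l}(mh_l)^b\lesssim\frac1n+\frac1{n(mh_l)^l}\lesssim r_l^2.\tag{S.7}$$
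This also bounds the variance of every entry of $S(\mathbf u)$. Chebyshev's inequality gives $\Pr(\mathcal E^c)\lesssim r_1^2+r_2^2\lesssim r_2^2$.

On $\mathcal E$, the weights reproduce affine functions and satisfy $|w_{iJ}|\lesssim k_{iJ}$. By Assumption 2.2(b), the conditional bias is $O(D^lh_l^2\sum_iA_i)$, uniformly in the base points. Its expectation is $O(D^lh_l^2)$.

*Step 3: fluctuations.* Condition on a design in $\mathcal E$. The processes $Z_i(\varphi)=\sum_Jw_{iJ}\varphi(Y_{iJ})$, $\varphi\in\mathcal G_l$, are independent across subjects. By Cauchy–Schwarz,
$$\sum_i\{Z_i(\varphi)-Z_i(\varphi')\}^2\lesssim\Big(\sum_iA_i^2\Big)\|\varphi-\varphi'\|_{L^2(\pi)}^2,$$
where the probability measure $\pi$ gives $Y_{iJ}$ mass proportional to $A_ik_{iJ}$. Symmetrization over subjects, Dudley's entropy bound and Step 1 show that the conditional expectation of the centered supremum is $O\{(\sum_iA_i^2)^{1/2}\}$. Now apply (S.7) and the equivalence of the operator and Hilbert–Schmidt norms in fixed dimension.

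For complete trajectories, $A_i=1/n$ and there is no bias. ∎

**Lemma S.2.3 (from a finite configuration to longitudinal data).** *Let $\mathcal M$ be any Hadamard manifold, and let $s\ne t$. There is $c_0>0$ with the following property. Let $\nu$ be a finitely supported probability measure on $\mathcal K_{D/3}$. Let $\lambda,\lambda'$ be signed measures of total mass zero with $|\lambda|,|\lambda'|\le\nu$. Suppose that $|z|\le c_0r_1$, and let $p_0,p_1$ be the Fréchet means of $\nu$ and $\nu+z\lambda'$. Then*
$$\mathcal R(n,m,D)\gtrsim\frac1{D^2}\,\Bigg|\,\Big|\int\mathrm{Log}_{p_1}d\lambda\Big|-\Big|\int\mathrm{Log}_{p_0}d\lambda\Big|\,\Bigg|\ \Big|\int\mathrm{Log}_{p_0}d\lambda'\Big|.$$

*Proof.* Let $\zeta$ be a fair sign, and put
$$Q(u,\cdot)=\nu+\delta\zeta\{(t-u)\lambda+(u-s)\lambda'\}+a(u)\lambda'.$$
The function $a$ is independent of $\zeta$ and is chosen as follows.

- If $(nm)^{-2/5}\ge n^{-1/2}$, take $a\equiv0$ in model 0, and $a(u)=z\beta\{(u-s)/(|t-s|h_1)\}$ in model 1. Here $|z|\le2c_0h_1^2$.
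- Otherwise take $a(u)=\delta\xi(t-u)$, where the random sign $\xi$ has mean zero in model 0 and mean $z/\{\delta(t-s)\}$ in model 1. Here $|z|\le2c_0n^{-1/2}$.

In both cases, the first two time derivatives of $Q$ are $O(\delta+c_0)$ in total variation. Choose $\delta$ small and then $c_0$ small. Then $Q\ge\nu/2$, and Assumption 2.2(b) holds. Part (a) holds because $\mu(u)\in\mathcal K_{D/3}$ and $d(\mu(u),X(u))\le2D/3$.

In the first case, reveal the signs $\zeta_i$. The $nm$ pairs $(T_{ij},Y_{ij})$ are then conditionally independent, and each has divergence at most
$$2\int a^2f\lesssim c_0^2h_1^5=c_0^2/(nm).$$
In the second case, the divergence per subject is at most $z^2/\{\delta(t-s)\}^2\lesssim c_0^2/n$. For small $c_0$, the total divergence is at most one in either case.

In model $j$, the means at $s$ and $t$ are $p_j$ and $p_0$. Since $a(t)=0$,
$$\mathrm{Log}_{p_0}X(t)=\delta\zeta(t-s)\int\mathrm{Log}_{p_0}d\lambda'.$$
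Only the term containing $\zeta$ at time $s$ contributes to the covariance. Hence
$$\mathcal C_j(s,t)=\delta^2(t-s)^2\int\mathrm{Log}_{p_j}d\lambda\ \otimes\int\mathrm{Log}_{p_0}d\lambda',$$
and (S.3) completes the proof. ∎

**Lemma S.2.4 (hyperbolic change of base point).** *In the plane of curvature $-1$, let $\gamma$ be a unit-speed geodesic with $\gamma(0)=o$. Let $(e_1,e_2)$ be a parallel orthonormal frame with $e_1=\gamma'$. Suppose that $R\ge4$ and $R^{-1/2}\le\theta\le1$. Let $x$ have polar coordinates $(\rho_0,\vartheta_0)$ at $o$, with $R/2\le\rho_0\le2R$ and $|\vartheta_0|\le\theta$. Write $\mathrm{Log}_{\gamma(\tau)}x=(a_\tau,b_\tau)$. For $0\le\tau\le1$,*
$$|a_\tau-a_0|\lesssim\tau R\theta^2,\qquad|b_\tau-e^\tau b_0|\lesssim\tau R\theta^3.$$
*Moreover, the derivative of $(\rho_0/R,\vartheta_0)\mapsto(a_\tau,b_\tau)/R$ is bounded by an absolute constant.*

*Proof.* Let $(\rho,\vartheta)$ be the polar coordinates of $x$ at $\gamma(\tau)$. The Hessian $H_{\gamma(\tau),x}$ has radial eigenvalue $1$ and transverse eigenvalue $\rho\coth\rho$. Hence
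$$\dot\rho=-\cos\vartheta,\qquad\dot\vartheta=\coth\rho\,\sin\vartheta.$$
Thus $1\le R/4\le\rho\le3R$ and $|\vartheta|\le4\theta$. Using $R\theta^2\ge1$, we find
$$\dot a=-\cos^2\vartheta-\rho\coth\rho\,\sin^2\vartheta=O(R\theta^2),$$
$$\dot b=(\rho\coth\rho-1)\sin\vartheta\cos\vartheta=b+O(R\theta^3).$$
Integration gives the two bounds. In the variables $(\rho/R,\vartheta)$ the vector field has a bounded derivative, because $R/\sinh^2\rho$ is bounded. Grönwall's inequality gives the last assertion. ∎

**Lemma S.2.5 (a slowly deforming manifold).** *There are a Hadamard metric of bounded curvature on $\mathbb R^3$, a geodesic line through the origin $o$, called the axis, and $\sigma_0\in(0,1/4)$ with the following property. For every large $R$ there are points $p_0,p_1$ on the axis, within $O(\sqrt R)$ of $o$, and four points $x_{\epsilon,\epsilon'}$, $\epsilon,\epsilon'\in\{-1,1\}$, such that*
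$$\mathrm{Log}_{p_0}x_{\epsilon,\epsilon'}=\big(\epsilon R\cos\tfrac\pi4,\ \epsilon'R\sin\tfrac\pi4,\ 0\big),$$
$$\mathrm{Log}_{p_1}x_{\epsilon,\epsilon'}=\big(\epsilon R'\cos(\tfrac\pi4+\sigma_0),\ \epsilon'R'\sin(\tfrac\pi4+\sigma_0),\ b\big).$$
*Here $R'=R+O(\sqrt R)$ and $b=O(\sqrt R)$. Coordinates refer to orthonormal bases whose third vector is tangent to the axis.*

*Proof. Step 1: a family of surfaces.* Use polar coordinates $(\rho,\vartheta)$ on $\mathbb R^2$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. For fixed $\sigma\in[0,1/4)$, define an angle $\phi$ and a metric $g_\sigma$ by
$$\vartheta=\phi+\sigma\chi(\rho)\sin2\phi,\qquad g_\sigma=d\rho^2+\sinh^2\!\rho\,\{1+2\sigma\chi(\rho)\cos2\phi\}^2d\phi^2.$$
Outside the annulus $1\le\rho\le2$, this is the hyperbolic metric $g_0=d\rho^2+\sinh^2\!\rho\,d\vartheta^2$.

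The function $\psi=\sqrt{1+\rho^2}$ has a bounded, positive-definite Hessian for $g_0$. By compactness, we can fix $\sigma_0\in(0,1/4)$ and $c_1>0$ such that, on the annulus and for $0\le\sigma\le\sigma_0$, the metric $g_\sigma$ has curvature at most $-1/2$ and $\operatorname{Hess}_{g_\sigma}\psi\succeq c_1g_\sigma$.

*Step 2: the metric.* Let $\varsigma:\mathbb R\to[0,\sigma_0]$ be smooth and $1$-periodic, equal to zero near the integers and to $\sigma_0$ near the half-integers. For a large constant $A$, put
$$\omega(z)=(A+z^2)^{-1/2},\qquad\sigma(z)=\varsigma\{\operatorname{arsinh}(z/\sqrt A)\},\qquad F=1+A\omega^2\psi,$$
and define
$$g=g_{\sigma(z)}+F^2dz^2.$$
This smooth metric dominates a multiple of $g_0+dz^2$, so it is complete.

The slices $z=\text{const}$ have unit normal $N=F^{-1}\partial_z$ and second fundamental form $B=(2F)^{-1}\partial_zg_{\sigma(z)}$. Let $e_1,e_2$ be an orthonormal basis tangent to a slice. By the Gauss equation, the sectional curvature of their plane is that of the slice minus $\det B$. By the Codazzi equation, the curvature components with exactly one normal argument are $O(|\nabla B|)$. For $v$ tangent to the slice, the normal variation formula is
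$$\langle\mathrm{Rm}(v,N)N,v\rangle=-F^{-1}\operatorname{Hess}F(v,v)-F^{-1}(\partial_zB)(v,v)+|Bv|^2.$$
Here $\nabla$ and the Hessian are taken within the slice.

Off the annulus, $B$ vanishes identically, so the curvature is nonpositive and bounded. On the annulus, use
$$A\omega^2\le1,\qquad|\omega'|\le\omega^2,\qquad\sigma'=O(\omega),\qquad\sigma''=O(\omega^2).$$
These give $1\le F\le4$, $|\nabla F|\le1$ and $\partial_zF=O(\omega)$. Consequently $B,\nabla B=O(\omega)$ and $\partial_zB=O(\omega^2)$, with constants independent of $A$. On a bivector $a\,e_1\wedge e_2+v\wedge N$, the sectional curvature form is therefore at most
$$-(\tfrac12-c_2\omega^2)a^2+c_2\omega|a||v|-(c_1A/4-c_2)\omega^2|v|^2,$$
where $c_2$ does not depend on $A$. Since $\omega^2\le1/A$, this is nonpositive for large $A$. Fix such an $A$. The same estimates show that the curvature is bounded, and $g$ is a Hadamard metric.

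The reflections $\vartheta\mapsto-\vartheta$ and $\vartheta\mapsto\pi-\vartheta$ are isometries. Their common fixed set, the axis $\rho=0$, is a geodesic line, and $1\le F\le2$ on it.

*Step 3: the points.* Choose $z_0<z_1$, both positive and of order $\sqrt R$, at which $\operatorname{arsinh}(z/\sqrt A)$ is an integer and the next half-integer, respectively. For large $R$, we have $\sigma=0$ on $[z_0-4,z_0+4]$ and $\sigma=\sigma_0$ on $[z_1-4,z_1+4]$. Let $p_j$ be the point of the axis at height $z_j$. Place the four points $x_{\epsilon,\epsilon'}$ at $\rho=R$, $z=z_0$ and $\phi\in\{\pm\pi/4,\pm3\pi/4\}$, where $\epsilon,\epsilon'$ are the signs of $\cos\phi,\sin\phi$.

Consider the open set
$$\mathcal O=\{\rho>2\}\cup\{|z-z_0|<4\}\cup\{|z-z_1|<4\}.$$
On $\mathcal O$, away from the axis, the metric is $d\rho^2+F^2dz^2$ plus a multiple of $d\phi^2$, and $F$ does not depend on $\phi$. The surfaces $\phi=\text{const}$ are therefore totally geodesic there. In particular, the radial segments from $p_0$ are geodesics, which proves the first formula.

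*Step 4: the geodesics from $p_1$.* Consider the auxiliary plane $(\rho,z)\in\mathbb R^2$ with metric $d\rho^2+F^2dz^2$. It is complete and has curvature $-F_{\rho\rho}/F\le0$. The line $\rho=0$ and the lines $z=\text{const}$ are geodesics. Hence the geodesic triangle with vertices $(0,z_0)$, $(0,z_1)$ and $(R,z_0)$ lies in $\{\rho\ge0,\ z_0\le z\le z_1\}$. Its total absolute curvature is at most
$$\int_{z_0}^{z_1}\int_0^\infty F_{\rho\rho}\,d\rho\,dz=\int_{z_0}^{z_1}A\omega^2dz=O(R^{-1/2}).$$
The angle at $(0,z_0)$ is right. By comparison with a Euclidean triangle, the angle at $(R,z_0)$ is $O(R^{-1/2})$. By Gauss–Bonnet, the side from $(0,z_1)$ to $(R,z_0)$ leaves at an angle $\alpha=O(R^{-1/2})$ to $\partial_\rho$. By the triangle inequality, its length is $\ell=R+O(\sqrt R)$.

Along this side, $\rho$ is the distance to a geodesic line, and so it is convex. Its initial derivative is $\cos\alpha$. For large $R$, it thus exceeds $2$ from arclength $3$ onward. Until then, $|z-z_1|\le3$ because $F\ge1$.

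Holding $\phi$ fixed therefore lifts this side to a geodesic in $\mathcal O$ from $p_1$ to $x_{\epsilon,\epsilon'}$. It is the unique geodesic between these points, since $g$ is a Hadamard metric. Near $p_1$ its polar angle is $\vartheta=\phi+\sigma_0\sin2\phi$. This gives the second formula, with $R'=\ell\cos\alpha$ and $b=-\ell\sin\alpha$. ∎
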